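# Self-concordant Schrödinger operators: the spectral gap opens at $\gamma\asymp n^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a self-concordant function in dimension $n$, and let $L$ be the Laplace–Beltrami operator of its Hessian metric. Gribling, Apers, Nieuwboer and Walter proved that $-\frac12L+\gamma^2f$ has spectral gap at least $\gamma/2$ when $\gamma\gtrsim(n\log n)^5$. They asked whether the dependence on the dimension can be reduced or eliminated. We determine the optimal dependence. The gap bound holds whenever $\gamma\gtrsim n^{3/2}$. For $n\lesssim\gamma\lesssim n^{3/2}$, there is a barrier on a ball, with barrier parameter at most $4$, whose gap is at most $\gamma\exp(-cn^3/\gamma^2)$. For the ordinary Laplacian we reduce the condition-number dependence from polynomial to logarithmic. As an application, the dimension factor in the length of the annealing schedule of the associated quantum interior point method drops from $(n\log n)^{5/2}$ to $n^{3/4}$.

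## 1 Introduction

For large $\gamma$, the low eigenvalues of a Schrödinger operator with potential $\gamma^2f$ are close to those of a harmonic oscillator placed at the minimizer of $f$ [Sim83]. In a quantum algorithm $\gamma$ is a resource, so one needs to know how large it must be in terms of the dimension and the potential.

Gribling, Apers, Nieuwboer and Walter [GANW25] studied this question for self-concordant potentials. When the kinetic energy is defined by the Hessian metric of $f$, they obtained a sufficient value of $\gamma$ that depends only on the dimension, namely $O((n\log n)^5)$. Their first open question asks whether this dependence can be improved or removed. We show that it can be improved to $n^{3/2}$, and no further.

Sections 1.1 and 1.2 describe the results and the ideas behind them. Open questions follow in Section 1.3, and earlier work is discussed in Section 1.4. Throughout, $c,C>0$ denote universal constants that may change from line to line.

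### 1.1 Technical overview: Spectral gap bounds

Let $f$ be self-concordant on a bounded open convex set $M\subseteq\mathbb R^n$. The two operators of interest are
$$
\mathcal H^E=-\tfrac12\Delta+\gamma^2f,\qquad \mathcal H^R=-\tfrac12L+\gamma^2f .
$$
The first has Dirichlet boundary conditions. In the second, $L$ belongs to the metric $g=D^2f$. We write $\operatorname{gap}=\lambda_1-\lambda_0$.

**Localization.** We keep $f$ near its minimizer and replace it by a quadratic farther out. By an Agmon estimate, the two lowest eigenvalues barely move. Our reference operator retains the anharmonic part of the potential. Its ground state is not explicit, but it is strongly log-concave.

**Euclidean setting.** This already handles $\mathcal H^E$. Let $A$ be the Hessian of $f$ at its minimizer, and let $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$.

**Theorem 1.1** (Spectral gap of $\mathcal H^E$). *If $\gamma\ge C\big(\operatorname{Tr}\sqrt A+\sqrt{\|A\|}\log\operatorname{cond}(A)\big)$, then $\operatorname{gap}(\mathcal H^E)\ge\frac\gamma2\lambda_{\min}(\sqrt A)$.*

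For the same conclusion, [GANW25, Theorem 3.1] requires $\gamma$ to dominate both $(n\sqrt{1+\|A\|})^5$, up to logarithms, and $(\|A\|\operatorname{cond}(A))^{5/2}$.

**Riemannian setting.** Our main result is the following.

**Theorem 1.2** (Spectral gap of $\mathcal H^R$). *For every self-concordant $f$ and every $\gamma\ge Cn^{3/2}$, we have $\operatorname{gap}(\mathcal H^R)\ge\gamma/2$. More precisely,*
$$
\big|\operatorname{gap}(\mathcal H^R)-\gamma\big|\le C\Big(n^{3/2}+\sqrt{\gamma(n+\log\gamma)}\Big).
$$

The proof uses the coordinates $y=\frac12(x+\nabla f(x))$, in which the metric is flat up to a quadratic error. After conjugation by the reference ground state, this error produces a potential $W$ of size roughly $n^2$. A uniform bound on $W$ would therefore require $\gamma\gg n^2$.

We instead control the fluctuations of $W$, since its mean shifts all eigenvalues equally. The gradient of $W$ contains fourth derivatives of $f$, which self-concordance does not bound. However, they occur only inside a divergence, and this turns out to be enough.

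**Optimality.** The exponent $3/2$ cannot be lowered, even for rotation-invariant barriers with bounded parameter.

**Theorem 1.3** (Small gaps below the threshold). *Whenever $Cn\le\gamma\le cn^{3/2}$, there is a smooth radial self-concordant barrier on a ball in $\mathbb R^n$, with barrier parameter at most $4$, such that*
$$
\operatorname{gap}(\mathcal H^R)\le\gamma\exp(-cn^3/\gamma^2).
$$

Let $\gamma_*(n)$ be the least threshold above which $\operatorname{gap}(\mathcal H^R)\ge\gamma/2$ for all self-concordant $f$ in dimension $n$. The two theorems give
$$
\gamma_*(n)=\Theta(n^{3/2})\qquad(n\to\infty).
$$

Heuristically, the ground state lives at radius $r\asymp\sqrt{n/\gamma}$. We let the third radial derivative of $f$ change sign abruptly there. Through the volume element, this creates a concave kink with slope of order $n^2/r$ in the effective radial potential. The kink splits the well in two once this slope exceeds $\gamma^{3/2}$, that is, once $\gamma\ll n^{3/2}$.

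### 1.2 Technical overview: Quantum interior point method

To minimize a linear function $\ell$ with a barrier $f$ of parameter $\vartheta$, the method of [GANW25] anneals through the ground states of $-\frac12L+\gamma^2(f+\eta\ell)$ as $\eta$ increases. Its schedule has $O((n\log n)^{5/2}\sqrt\vartheta\log(\vartheta/\varepsilon))$ steps. The overlaps of consecutive states are estimated there by Gaussian approximation.

In Section 6 we derive the overlaps from the gap itself. This gives a schedule with $O(n^{3/4}\sqrt\vartheta\log(\vartheta/\varepsilon))$ steps.

### 1.3 Open questions

**Smoother barriers.** The barrier in Theorem 1.3 has a large fourth derivative. Does a smaller $\gamma$ suffice under a fourth-order self-concordance condition, or for logarithmic barriers of polytopes?

**Other kinetic terms.** Our example exploits the Riemannian volume element. Can a different reference measure lower the threshold while preserving affine invariance?

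### 1.4 Related work

**Quantum optimization.** The operators, the use of self-concordance for localization, and the path-following method come from [GANW25]. Later work treats Hamiltonian descent [AN26] and quantum simulation [HWO+26] on manifolds. We know of no earlier improvement of the threshold $(n\log n)^5$, and of no earlier lower bound on it.

**Convex potentials.** Strong log-concavity of ground states is due to Brascamp and Lieb [BL76]. Sjöstrand [Sjö93] developed semiclassical analysis in high dimension for the flat Laplacian. The fundamental gap theorem [AC11] bounds the Euclidean gap in terms of the diameter of the domain.

**Techniques.** Section 2.3 uses the classical IMS and Agmon arguments [Sim83, Agm82]. The coordinates $\frac12(x+\nabla f)$ are Minty's parametrization of a monotone graph [Min62]. They also appear as a Lewy-type rotation in Lagrangian geometry [Yua02, War07]. Lemma 4.2 combines the differentiated Poisson equation of Helffer and Sjöstrand [HS94] with a Moser-type moment estimate. It then obtains a form bound from a logarithmic Sobolev inequality, in the manner of Gross [Gro75]. See [Gro24] for related perturbation results.

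## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B_R$ for the open ball of radius $R$ about $0$. For a matrix or multilinear form, $\|\cdot\|$ is the supremum over unit arguments. The Frobenius norm is $\|\cdot\|_F$.

### 2.1 Self-concordance

A function $f\in C^\infty(M)$ is *self-concordant* if $D^2f\succ0$, $f\to\infty$ at $\partial M$, and $|D^3f_x[v,v,v]|\le2\|v\|_x^3$, where $\|v\|_x^2=D^2f_x[v,v]$. It is a *barrier with parameter at most $\vartheta$* if also $\nabla f^T(D^2f)^{-1}\nabla f\le\vartheta$.

We use two standard facts [NN94, Ren01]. First,
$$
|D^3f_x[v_1,v_2,v_3]|\le2\|v_1\|_x\|v_2\|_x\|v_3\|_x. \tag{2.1}
$$
Second, if $s=\|y-x\|_x<1$, then $y\in M$ and $(1-s)^2D^2f_x\preceq D^2f_y\preceq(1-s)^{-2}D^2f_x$.

Call $f$ *normalized* if $f(0)=0$, $\nabla f(0)=0$ and $D^2f_0=I$. This can be arranged by an affine change of variables and an additive constant. Neither changes $\operatorname{gap}(\mathcal H^R)$. Put $q(x)=|x|^2/2$.

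**Lemma 2.1** (Extension). *Let $f$ be normalized and $0<R\le c$. There is $\tilde f\in C^\infty(\mathbb R^n)$, equal to $f$ on $B_R$ and to $q$ outside $B_{2R}$, such that*
$$
\|D^k(\tilde f-q)_x\|\le C\min\{|x|,R\}^{3-k}\qquad(0\le k\le3).
$$
*Both $f$ and $\tilde f$ are at least $\frac14\min\{|x|,R\}^2$ on their domains.*

*Proof.* On $B_{1/2}$ we have $\|D^3f\|\le16$, so $\|D^k(f-q)_x\|\le16|x|^{3-k}$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. Set $\tilde f=q+\chi(|x|^2/R^2)(f-q)$. The $k$-th derivative of the cutoff has norm at most $CR^{-k}$, so the product rule gives the first claim. The case $k=0$ gives $\tilde f\ge|x|^2/4$ for small $R$. Finally, $f=\tilde f$ on $B_R$, and $f$ increases along rays from $0$. ∎

### 2.2 Schrödinger operators

Let $g$ be a smooth metric on a connected open subset of $\mathbb R^n$, and let $U$ be smooth and bounded below. We define $-\frac12L_g+U$ by closing the form
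$$
Q(\psi)=\int\big(\tfrac12|d\psi|_g^2+U\psi^2\big)\,d\mathrm{vol}_g,\qquad\psi\in C_c^\infty .
$$
All Schrödinger operators below have compact resolvent; for $\mathcal H^R$ see [GANW25, Appendix A]. Eigenvalues are counted with multiplicity, and eigenfunctions have unit norm. The lowest eigenvalue is simple, and we take its eigenfunction positive.

Let $\psi$ have eigenvalue $\lambda$, and let $w$ be bounded and Lipschitz. Testing the eigenvalue equation against $w^2\psi$ gives
$$
Q(w\psi)-\lambda\|w\psi\|_2^2=\tfrac12\int|dw|_g^2\,\psi^2\,d\mathrm{vol}_g. \tag{2.2}
$$
If $\psi$ is the ground state, subtracting the mean of $w$ yields
$$
\operatorname{gap}\cdot\operatorname{Var}_{\psi^2\mathrm{vol}_g}(w)\le\tfrac12\int|dw|_g^2\,\psi^2\,d\mathrm{vol}_g. \tag{2.3}
$$

### 2.3 Localization

**Lemma 2.2** (Agmon estimate). *Let $\psi$ have eigenvalue $\lambda$. Let $t\ge0$ be a bounded Lipschitz function with $|dt|_g\le\alpha$, and let $D>0$. Suppose that $Q(\varphi)\ge(\lambda+D)\|\varphi\|_2^2$ for every $\varphi$ in the form domain that vanishes on $\{t=0\}$. Then*
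$$
\int e^{\sqrt{2D}\,t/\alpha}\psi^2\,d\mathrm{vol}_g\le4 .
$$

*Proof.* Take $w=e^{\sqrt{D/2}\,t/\alpha}-1$ in (2.2). This gives
$$
D\|w\psi\|_2^2\le\tfrac D4\|(w+1)\psi\|_2^2\le\tfrac D2\big(\|w\psi\|_2^2+1\big).
$$
Hence $\|w\psi\|_2\le1$ and $\|(w+1)\psi\|_2\le2$. ∎

**Lemma 2.3** (Localization). *Let $\mathcal H,\tilde{\mathcal H}$ be operators as above, on open sets containing $B_R$, with the same metric and potential on $B_R$. Assume that $g^{-1}\preceq\alpha^2I$ on $B_R$, and that both potentials are everywhere at least $\frac14\gamma^2\min\{|x|,R\}^2$. If $\gamma R^2\ge C\alpha$ and $\lambda_1(\tilde{\mathcal H})\le\gamma^2R^2/256$, then*
$$
|\lambda_k(\mathcal H)-\lambda_k(\tilde{\mathcal H})|\le C\alpha^2R^{-2}e^{-\gamma R^2/(32\alpha)}\qquad(k=0,1).
$$

*Proof.* Let $\lambda_k^D$ be the common Dirichlet eigenvalues on $B_R$, and put $\tau=e^{-\gamma R^2/(32\alpha)}$. For either operator, min–max gives $\lambda_k\le\lambda_k^D$. We claim that, for either operator,
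$$
\lambda_1\le\gamma^2R^2/128\quad\Longrightarrow\quad\lambda_k^D\le\lambda_k+C\alpha^2R^{-2}\tau\quad(k=0,1). \tag{2.4}
$$

Outside $B_{R/4}$ the potential is at least $\gamma^2R^2/64$. Apply Lemma 2.2 with $D=\gamma^2R^2/128$ and $t=\min\{(|x|-R/4)_+,R/4\}$. Each of the first two eigenfunctions has mass at most $4\tau$ outside $B_{R/2}$. A unit vector $\psi$ in the span of the first $k+1$ eigenfunctions therefore has mass at most $8\tau\le1/2$ there.

Let $\Theta$ increase linearly from $0$ to $\pi/2$ on $R/2\le|x|\le3R/4$ and be constant on either side. Put $J=\cos\Theta$ and $\bar J=\sin\Theta$. Expanding the gradients gives the IMS identity
$$
Q(J\psi)+Q(\bar J\psi)=Q(\psi)+\tfrac12\int|d\Theta|_g^2\,\psi^2\,d\mathrm{vol}_g .
$$
We have $Q(\psi)\le\lambda_k$ and $Q(\bar J\psi)\ge\lambda_k\|\bar J\psi\|_2^2$. Hence $Q(J\psi)\le\lambda_k\|J\psi\|_2^2+C\alpha^2R^{-2}\tau$. Since $\|J\psi\|_2^2\ge1/2$, min–max proves (2.4).

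Apply (2.4) to $\tilde{\mathcal H}$. It gives $\lambda_1(\mathcal H)\le\lambda_1^D\le\gamma^2R^2/128$, so (2.4) applies to $\mathcal H$ as well. ∎

## 3 Semiclassical analysis: Euclidean setting

In this section we prove Theorem 1.1. We first record the properties of the reference operators used in both settings.

### 3.1 Uniformly convex potentials

The next lemma is classical in substance, and its first part follows the argument of [BL76].

**Lemma 3.1.** *Let $U\in C^\infty(\mathbb R^n)$ satisfy $\omega_-^2I\preceq D^2U\preceq\omega_+^2I$, with $0<\omega_-<\omega_+$. Let $e^{-u}$ be the ground state of $\mathcal H_0=-\frac12\Delta+U$, and let $d\mu=e^{-2u}dy$. Then*
$$
\omega_-I\preceq D^2u\preceq\omega_+I,\qquad\omega_-\le\operatorname{gap}(\mathcal H_0)\le\omega_+,\qquad\operatorname{Ent}_\mu(\phi^2)\le\frac1{\omega_-}\int|\nabla\phi|^2d\mu .
$$

*Proof.* Let $\mathcal C(s_-,s_+)$ be the class of positive functions $\psi$ for which $e^{s_-q}\psi$ is log-concave and $e^{s_+q}\psi$ is log-convex. Multiplication by $e^{-\tau U}$ changes the parameters to $s_\pm+\tau\omega_\pm^2$.

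For a standard Gaussian vector $Z$, completing the square gives
$$
e^{\tau\Delta/2}(e^{-sq}\phi)(y)=\mathrm{const}\cdot e^{-\frac{s}{1+\tau s}q(y)}\;\mathbb E\,\phi\Big(\frac y{1+\tau s}+\sqrt{\frac\tau{1+\tau s}}\,Z\Big).
$$
The expectation preserves log-concavity by Prékopa's theorem, and log-convexity by Hölder's inequality. So $e^{\tau\Delta/2}$ changes the parameters to $s_\pm/(1+\tau s_\pm)$.

It follows that $e^{\tau\Delta/2}e^{-\tau U}$ preserves the class whose parameters are the positive roots of $s_\pm^2+\tau\omega_\pm^2s_\pm=\omega_\pm^2$. These roots tend to $\omega_\pm$ as $\tau\to0$. Fix $\omega\in(\omega_-,\omega_+)$. The Gaussian $e^{-\omega q}$ lies in this class for small $\tau$. By Trotter's formula, $e^{-t\mathcal H_0}e^{-\omega q}\in\mathcal C(\omega_-,\omega_+)$. Normalizing and letting $t\to\infty$ gives the bounds on $D^2u$. In both limits the midpoint inequalities pass to almost everywhere convergent subsequences, and the limit is positive and continuous.

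Multiplication by $e^u$ identifies $\mathcal H_0-\lambda_0(\mathcal H_0)$ with the form $\frac12\int|\nabla\phi|^2d\mu$. The Bakry–Émery criterion [BGL14] states that a probability density $e^{-w}$ with $D^2w\succeq\rho I$ satisfies $\operatorname{Var}\phi\le\rho^{-1}\mathbb E|\nabla\phi|^2$ and $\operatorname{Ent}(\phi^2)\le2\rho^{-1}\mathbb E|\nabla\phi|^2$. With $\rho=2\omega_-$, this gives the entropy bound and the lower bound on the gap.

Finally, integration by parts gives $\operatorname{Cov}_\mu(y_1,2\partial_1u)=1$ and $\int(2\partial_1u)^2d\mu=2\int\partial_1^2u\,d\mu\le2\omega_+$. Thus $\operatorname{Var}_\mu(y_1)\ge1/(2\omega_+)$, and the test function $y_1$ gives the upper bound. ∎

### 3.2 Proof of Theorem 1.1

Assume that the minimum of $f$ is $f(0)=0$. Put $\alpha=\sqrt{\|A\|}$ and $\alpha_0=\lambda_{\min}(\sqrt A)$. In the coordinates $A^{1/2}x$, the function $f$ is normalized and the inverse of the Euclidean metric is $A\preceq\alpha^2I$.

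Apply Lemma 2.1 in these coordinates. Choose a universal $R$ so small that $\frac9{16}A\preceq D^2\tilde f\preceq4A$ in the original coordinates. Let $\tilde{\mathcal H}=-\frac12\Delta+\gamma^2\tilde f$. Lemma 3.1 gives $\operatorname{gap}(\tilde{\mathcal H})\ge\frac34\gamma\alpha_0$. Comparison with a harmonic oscillator gives $\lambda_1(\tilde{\mathcal H})\le3\gamma\operatorname{Tr}\sqrt A$.

The hypothesis on $\gamma$ lets us apply Lemma 2.3. It also bounds the resulting error in each eigenvalue by
$$
C\alpha^2e^{-c\gamma/\alpha}\le C\alpha\alpha_0\le\gamma\alpha_0/8 .
$$
Therefore $\operatorname{gap}(\mathcal H^E)\ge\gamma\alpha_0/2$. ∎

## 4 Semiclassical analysis: Riemannian setting

In this section we prove Theorem 1.2.

### 4.1 Proof strategy

Normalize $f$. For a large universal constant $K$, to be fixed in Section 4.5, put
$$
N=K(n+\log\gamma),\qquad R=\sqrt{N/\gamma},\qquad\delta=N^{3/2}/\gamma .
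$$
We will repeatedly use
$$
n\le N=\gamma R^2,\qquad NR=\delta\sqrt\gamma,\qquad R^2\le\delta. \tag{4.1}
$$
Until $K$ is fixed, the constants in our estimates do not depend on it. For any given $K$, a sufficiently large constant in the hypothesis $\gamma\ge Cn^{3/2}$ makes $\delta$ and $R$ as small as we wish.

Take $\tilde f$ from Lemma 2.1. Let $\tilde{\mathcal H}$ be the operator on $\mathbb R^n$ with metric $D^2\tilde f$ and potential $\gamma^2\tilde f$, and let $\tilde Q$ be its form. We compare $\tilde{\mathcal H}$ with a flat operator, up to an additive constant that we never need to compute. Lemma 2.3 then transfers the gap to $\mathcal H^R$.

### 4.2 Coordinates for the Hessian metric

**Lemma 4.1.** *The map $y=\frac12(x+\nabla\tilde f(x))$ is a diffeomorphism of $\mathbb R^n$. In the coordinates $y$, write the inverse metric as $I+b$, the volume as $e^{2h}dy$, and $\tilde f$ as $V$. Then $b$ and $h$ vanish outside $B_{2R}$, $V$ has minimum $V(0)=0$, and*
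$$
\|b\|\le CR^2,\qquad\|Db\|\le CR,\qquad|\nabla h|\le CnR,\qquad\|D^2V-I\|\le CR. \tag{4.2}
$$
*Moreover, there are smooth tensor fields $\Gamma,Z$, vanishing outside $B_{2R}$, such that*
$$
\partial_k\partial_lh=\sum_i\partial_i\Gamma_{ikl}+Z_{kl},\qquad\|\Gamma\|\le CR,\qquad\|Z\|\le Cn. \tag{4.3}
$$

*Proof.* The map is the gradient of a smooth strongly convex function, so it is a diffeomorphism. It fixes $0$ and every point outside $B_{2R}$, so it preserves $B_{2R}$. Define $S$ by
$$
\frac{\partial x}{\partial y}=2(I+D^2\tilde f)^{-1}=I-S .
$$
The matrix $S$ is symmetric and is the Jacobian of $y-x(y)$. Hence $S=D^2\Phi$ for a smooth function $\Phi(y)$. It vanishes outside $B_{2R}$, and Lemma 2.1 gives $\|S\|\le CR$ and $\|D^3\Phi\|\le C$.

Since $\nabla\tilde f(x)=2y-x$, we have $D^2\tilde f\,(I-S)=I+S$. The metric in the new coordinates is therefore
$$
(I-S)\,D^2\tilde f\,(I-S)=I-S^2 .
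$$
Thus $b=S^2(I-S^2)^{-1}$, which gives the bounds on $b$ and $Db$. Differentiating $\nabla V=(I-S)\nabla\tilde f(x)$ gives
$$
D^2V=I-S^2-D^3\Phi[\nabla\tilde f(x),\cdot,\cdot].
$$
As $|\nabla\tilde f|\le CR$ on $B_{2R}$, the bound on $D^2V$ follows.

Next, $h=\frac14\log\det(I-S^2)$. Put $P=-\frac12S(I-S^2)^{-1}$, so that $\|P\|\le CR$ and $\|DP\|\le C$. For a unit vector $v$ we have $\partial_vh=\operatorname{Tr}(P\,\partial_vS)=O(nR)$.

Let subscripts on $\Phi$ denote derivatives. Differentiate $\partial_kh=\sum_{i,j}P_{ij}\Phi_{ijk}$ and use $\partial_l\Phi_{ijk}=\partial_i\Phi_{jkl}$. This gives the identity in (4.3), with
$$
\Gamma_{ikl}=\sum_jP_{ij}\Phi_{jkl},\qquad Z_{kl}=\sum_{i,j}\big(\partial_lP_{ij}\,\Phi_{ijk}-\partial_iP_{ij}\,\Phi_{jkl}\big).
$$
Clearly $\|\Gamma\|\le\|P\|\|D^3\Phi\|\le CR$. For unit vectors $v,w$,
$$
Z[v,w]=\operatorname{Tr}(\partial_wP\,\partial_vS)-\sum_iD^3\Phi[(\partial_iP)e_i,v,w]=O(n).\qquad∎
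$$

### 4.3 A form bound for rough potentials

The next lemma has no dependence on the dimension and assumes no bound on the derivatives of $F$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Lemma 4.2.** *Let $d\mu=e^{-2u}dy$ be a probability measure, with $u$ smooth and $\frac\gamma2I\preceq D^2u\preceq2\gamma I$. Put $X=\nabla u$. Suppose that $W,G,F$ are smooth and compactly supported, and that*
$$
\partial_lW=G_l+\sum_i(\partial_i-2X_i)F_{il},\qquad|G|\le\epsilon\gamma^{3/2},\qquad\|F\|_F\le\epsilon\gamma .
$$
*Let $\overline W=\int W\,d\mu$. Then every $\phi\in C_c^\infty(\mathbb R^n)$ satisfies*
$$
\Big|\int(W-\overline W)\phi^2\,d\mu\Big|\le6\epsilon\big(\gamma\|\phi\|_\mu^2+\|\nabla\phi\|_\mu^2\big).
$$

*Proof.* Let $\mathcal L=\frac12\Delta-X\cdot\nabla$. By the Poincaré inequality, $-\mathcal Lv=W-\overline W$ has a solution $v\in H^1(\mu)$. It is smooth by elliptic regularity. The field $\xi=\nabla v\in L^2(\mu)$ satisfies
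$$
-\mathcal L\xi+(D^2u)\xi=\nabla W .
$$
Test this equation against $\chi^2\xi$, where $\chi$ is a compactly supported cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le1$. We get
$$
\tfrac12\int\chi^2\|D\xi\|_F^2\,d\mu\le\int\big(\chi|\xi|\|D\xi\|_F+|\nabla W||\xi|\big)\,d\mu .
$$
Letting $\chi\uparrow1$ shows that $\xi\in H^1(\mu)$. By density, every vector field $\varphi\in H^1(\mu)$ then satisfies
$$
\int\Big(\tfrac12\sum_{i,l}\partial_i\xi_l\,\partial_i\varphi_l+\varphi^T(D^2u)\xi\Big)d\mu=\int\Big(G\cdot\varphi-\sum_{i,l}F_{il}\,\partial_i\varphi_l\Big)d\mu .
$$

Fix an integer $k\ge1$ and a number $T>0$. Take $\varphi=m^{2k-2}\xi$, where $m=\min\{|\xi|,T\}$. On $\{|\xi|<T\}$ we have $\sum_l\xi_l\partial_i\xi_l=m\,\partial_im$. On the complement, $\nabla m=0$ almost everywhere. Hence
$$
\begin{aligned}
&\int m^{2k-2}\Big(\tfrac12\|D\xi\|_F^2+(k-1)|\nabla m|^2+\tfrac\gamma2|\xi|^2\Big)d\mu\\
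&\qquad\le\int m^{2k-2}\Big(\epsilon\gamma\|D\xi\|_F+2(k-1)\epsilon\gamma|\nabla m|+\epsilon\gamma^{3/2}|\xi|\Big)d\mu .
\end{aligned}
$$
By Young's inequality, the last bracket is at most
$$
\tfrac12\|D\xi\|_F^2+(k-1)|\nabla m|^2+\tfrac\gamma4|\xi|^2+(k+\tfrac12)\epsilon^2\gamma^2 .
$$
Consequently $\int m^{2k}d\mu\le8k\epsilon^2\gamma\int m^{2k-2}d\mu$. Iterating and letting $T\to\infty$ gives $\int|\xi|^{2k}d\mu\le k!\,(8\epsilon^2\gamma)^k$. Therefore
$$
\int\exp\Big(\frac{|\xi|^2}{16\epsilon^2\gamma}\Big)d\mu\le2 .
$$

Assume $\|\phi\|_\mu=1$. We use the entropy inequality $\int w\phi^2d\mu\le\operatorname{Ent}_\mu(\phi^2)+\log\int e^wd\mu$ together with the Bakry–Émery bound $\operatorname{Ent}_\mu(\phi^2)\le\frac2\gamma\|\nabla\phi\|_\mu^2$. They give
$$
\int|\xi|^2\phi^2\,d\mu\le16\epsilon^2\big(\gamma+2\|\nabla\phi\|_\mu^2\big).
$$
Finally, the equation for $v$ and Cauchy–Schwarz give
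$$
\Big|\int(W-\overline W)\phi^2d\mu\Big|=\Big|\int\phi\,\xi\cdot\nabla\phi\,d\mu\Big|\le4\epsilon\|\nabla\phi\|_\mu\sqrt{\gamma+2\|\nabla\phi\|_\mu^2}\le2\epsilon\big(\gamma+3\|\nabla\phi\|_\mu^2\big).\qquad∎
$$

### 4.4 Approximating $\tilde{\mathcal H}$ by a flat operator

In the coordinates $y$, let $\mathcal H_0=-\frac12\Delta+\gamma^2V$. Denote its ground state by $e^{-u}$ and its ground energy by $E$. Put $d\mu=e^{-2u}dy$ and $X=\nabla u$. By (4.2), Lemma 3.1 applies with $\omega_\pm=\gamma(1\pm CR)$. Thus
$$
\tfrac\gamma2I\preceq D^2u\preceq2\gamma I,\qquad|\operatorname{gap}(\mathcal H_0)-\gamma|\le C\gamma R. \tag{4.4}
$$
Since $|y|^2/8\le V\le2|y|^2$, we have $E\le n\gamma$ and $\int|y|^2d\mu\le8E/\gamma^2\le8R^2$. Also $\int X\,d\mu=0$, so $|X(0)|\le2\gamma\int|y|\,d\mu$. It follows that
$$
|X|\le C\gamma R\quad\text{on }B_{2R}. \tag{4.5}
$$

**Proposition 4.3.** *There is a number $\overline W$ with $|\overline W|\le CN^2$ such that every $\phi\in C_c^\infty(\mathbb R^n)$ satisfies*
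$$
\Big|\tilde Q(e^{-h-u}\phi)-(E+\overline W)\|\phi\|_\mu^2-\tfrac12\|\nabla\phi\|_\mu^2\Big|\le C\delta\big(\gamma\|\phi\|_\mu^2+\|\nabla\phi\|_\mu^2\big).
$$

*Proof.* Put $p=\nabla h$ and $z=\nabla\phi-\phi(X+p)$. Then
$$
\tilde Q(e^{-h-u}\phi)=\int\big(\tfrac12z^T(I+b)z+\gamma^2V\phi^2\big)\,d\mu .
$$
Identity (2.2) for $\mathcal H_0$ reads
$$
E\|\phi\|_\mu^2+\tfrac12\|\nabla\phi\|_\mu^2=\int\big(\tfrac12|\nabla\phi-\phi X|^2+\gamma^2V\phi^2\big)\,d\mu .
$$
The difference of the two expressions is
$$
\int\big(\tfrac12\nabla\phi^Tb\,\nabla\phi-\phi\,Y\cdot\nabla\phi+W_1\phi^2+W\phi^2\big)\,d\mu, \tag{4.6}
$$
where
$$
Y=bX+(I+b)p,\qquad W_1=X^Tbp+\tfrac12p^T(I+b)p,\qquad W=\tfrac12X^TbX+p\cdot X .
$$
All three vanish outside $B_{2R}$. From (4.1), (4.2) and (4.5),
$$
\|b\|\le C\delta,\qquad|Y|\le CNR=C\delta\sqrt\gamma,\qquad|W_1|\le CN^2R^2=C\delta^2\gamma,\qquad|W|\le CN^2 .
$$
So the first three terms of (4.6) obey the required bound.

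For the last term, put $\overline W=\int W\,d\mu$ and $F_{il}=\sum_k\Gamma_{ikl}X_k$. By (4.3), $\partial_lW=G_l+\sum_i(\partial_i-2X_i)F_{il}$, where
$$
G\cdot v=\tfrac12X^T(\partial_vb)X+(bX+p)^T(D^2u)v+Z[X,v]+2\Gamma[X,X,v]-\sum_i\Gamma[e_i,(D^2u)e_i,v].
$$
For $|v|=1$, each of the five terms is $O(\gamma^2R^3+n\gamma R)$. Hence $|G|\le C\gamma NR=C\delta\gamma^{3/2}$. Moreover,
$$
\|F\|_F\le\sqrt n\,\|\Gamma\|\,|X|\le C\sqrt n\,\gamma R^2\le CN^{3/2}=C\delta\gamma .
$$
Lemma 4.2 with $\epsilon=C\delta$ completes the proof. ∎

### 4.5 Proof of Theorem 1.2

The map $\phi\mapsto e^{-h-u}\phi$ is unitary from $L^2(\mu)$ to $L^2(e^{2h}dy)$ and preserves $C_c^\infty$. The form $\frac12\|\nabla\phi\|_\mu^2$ has lowest eigenvalues $0$ and $\operatorname{gap}(\mathcal H_0)\le2\gamma$. For small $\delta$, Proposition 4.3 and min–max therefore give
$$
\lambda_0(\tilde{\mathcal H})=E+\overline W+O(\delta\gamma),\qquad\lambda_1(\tilde{\mathcal H})=E+\overline W+\operatorname{gap}(\mathcal H_0)+O(\delta\gamma). \tag{4.7}
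$$
In particular,
$$
\lambda_1(\tilde{\mathcal H})\le C(n\gamma+N^2)\le C(K^{-1}+R^2)\,\gamma^2R^2 .
$$
Choose $K\ge64$ large, and then choose the constant in $\gamma\ge Cn^{3/2}$ large. The last quantity is then at most $\gamma^2R^2/256$, and Lemma 2.3 applies with $\alpha=2$:
$$
|\lambda_k(\mathcal H^R)-\lambda_k(\tilde{\mathcal H})|\le C\gamma e^{-N/64}\le C\qquad(k=0,1). \tag{4.8}
$$
Combining (4.4), (4.7) and (4.8), and using $(\log\gamma)^{3/2}\le C\sqrt\gamma$, we obtain
$$
|\operatorname{gap}(\mathcal H^R)-\gamma|\le C(\delta+R)\gamma=C\big(N^{3/2}+\sqrt{N\gamma}\big)\le C\Big(n^{3/2}+\sqrt{\gamma(n+\log\gamma)}\Big).
$$
When $\delta$ and $R$ are small enough, the first bound is at most $\gamma/2$. ∎

## 5 Optimality of the dimension dependence

In this section we prove Theorem 1.3. Put
$$
r=\sqrt{n/\gamma},\qquad\Lambda=n^3/\gamma^2=\gamma r^6,\qquad m=(n-1)/2 .
$$
The hypothesis lets us assume that $r$ is below any fixed positive constant and that $\Lambda$ is above any fixed constant. Then $n=\Lambda/r^4$ is large as well.

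We construct barriers $f_a$ whose effective potential has a kink at radius $a$. We choose $a$ so that half of the ground state lies on each side of the kink. We then show that very little of it lies near the kink.

### 5.1 Construction of the barrier

On $M=B_{\sqrt8}$, start from $f_0(x)=F_0(|x|)$, where $F_0(s)=-4\log(1-s^2/8)$. This is four times the standard self-concordant barrier of the ball. It satisfies $D^2f_0\succeq I$ and $|D^3f_0[v,v,v]|\le D^2f_0[v,v]^{3/2}$, and its parameter is at most $4$.

Let $\operatorname{sg}\colon\mathbb R\to[-1,1]$ be smooth and equal to the sign function outside $[-r^3,r^3]$. Define $P$ by
$$
P(0)=P'(0)=0,\qquad P''(0)=1,\qquad P'''=-\operatorname{sg}.
$$
Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. For $0<a\le c$, set
$$
f_a(x)=F(|x|),\qquad F(s)=F_0(s)+\epsilon a^3(\chi P)(s/a-1).
$$
The perturbation is supported in the shell $a/2\le|x|\le3a/2$. It satisfies $\|D^k(f_a-f_0)\|\le C\epsilon a^{3-k}$ for $k\le3$. Hence
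$$
D^2f_a\succeq(1-C\epsilon)D^2f_0,\qquad|D^3f_a[v,v,v]|\le(1+C\epsilon)D^2f_0[v,v]^{3/2}.
$$
Fix a small universal $\epsilon>0$. Then $f_a$ is normalized and self-concordant, with $D^2f_a\succeq I/2$. Its parameter is at most $4$, because $|\nabla f_a|\le Ca$ on the shell and $f_a=f_0$ elsewhere.

### 5.2 The effective radial potential

In polar coordinates the metric is $F''ds^2+\rho^2d\omega^2$, where $\rho^2=sF'$. A dot denotes the derivative with respect to radial arclength $\varsigma$, where $d\varsigma=\sqrt{F''}\,ds$. Put
$$
\beta_1=\frac1{s\sqrt{F''}},\qquad\beta_2=\frac{\sqrt{F''}}{F'},\qquad\beta=\frac{\dot\rho}\rho=\frac{\beta_1+\beta_2}2,\qquad j=\frac{F'''}{2(F'')^{3/2}} .
$$
Self-concordance gives $|j|\le1$, and the barrier property gives $\beta_2\ge1/2$. Direct differentiation gives
$$
\dot\beta_1=-\beta_1(\beta_1+j),\qquad\dot\beta_2=-\beta_2(\beta_2-j). \tag{5.1}
$$
In particular $|\dot\beta|\le2\beta^2+\beta\le6\beta^2$.

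Write $\psi=\rho^{-m}\varphi$ for $\psi\in C_c^\infty(M\setminus\{0\})$. Then $\psi^2d\mathrm{vol}_g=\varphi^2d\varsigma\,d\omega$, and the radial kinetic energy is $\frac12\iint(\dot\varphi-m\beta\varphi)^2d\varsigma\,d\omega$. Integration by parts yields
$$
Q(\psi)\ge\iint\big(\tfrac12\dot\varphi^2+U\varphi^2\big)\,d\varsigma\,d\omega,\qquad U=\gamma^2F+\tfrac12\big(m^2\beta^2+m\dot\beta\big), \tag{5.2}
$$
with equality for radial $\psi$. For $m\ge12$,
$$
\gamma^2F+\tfrac14m^2\beta^2\le U\le\gamma^2F+m^2\beta^2. \tag{5.3}
$$
Since $n\ge3$, the space $C_c^\infty(M\setminus\{0\})$ is a form core. By Fatou's lemma,
$$
Q(\psi)\ge\int U\psi^2\,d\mathrm{vol}_g\quad\text{on the whole form domain.} \tag{5.4}
$$
For $s\le1$ we have $F\asymp s^2$, $F'\asymp s$, $F''\asymp1$ and $\beta\asymp1/s$, uniformly in $a$. A radial bump function in (5.2) therefore shows that every interval $\mathcal I\subset(0,1]$ satisfies
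$$
\lambda_0\le\sup_{\mathcal I}U+C|\mathcal I|^{-2}. \tag{5.5}
$$

### 5.3 Two balanced wells

Let $\pi_a$ be the probability measure $\psi^2\mathrm{vol}_g$ defined by the ground state for $f_a$.

**Lemma 5.1** (Balancing). *There is $a\asymp r$ such that $\pi_a(B_a)=1/2$.*

*Proof.* Taking $\mathcal I=[r,2r]$ in (5.5) gives $\lambda_0\le Cn\gamma$, uniformly in $a$. By (5.3), for $K\ge1$ we have $U\ge cK^2n\gamma$ outside $[r/K,Kr]$. For a large universal $K$, (5.4) thus shows that the shell $r/K\le|x|\le Kr$ has $\pi_a$-mass greater than $1/2$, for every $a$. So $\pi_a(B_a)$ is below $1/2$ at $a=r/K$ and above $1/2$ at $a=Kr$.

On this range the metrics and potentials agree outside a compact set and vary continuously in the uniform norm. The lowest eigenvalue is simple and isolated, so the ground state varies continuously in $L^2$. The intermediate value theorem applies. ∎

Fix this value of $a$.

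**Lemma 5.2** (Potential barrier). *There is a universal $\theta>0$ such that, with $\delta=\theta r^3$,*
$$
U(s)-\lambda_0\ge c\gamma\Lambda\qquad\text{for }|s-a|\le\delta/4 .
$$

*Proof.* We first work on $|s-a|\le r^3$. There,
$$
F'=s+O(r^3),\qquad F''=1+\epsilon a+O(r^2),\qquad F'''=-\epsilon\operatorname{sg}(s/a-1)+O(r).
$$
Consequently
$$
\zeta:=\beta_2-\beta_1=\frac{sF''-F'}{sF'\sqrt{F''}}=\epsilon+O(r),\qquad\beta\sqrt{F''}=\frac{1+O(r)}a .
$$
By (5.1), $\dot\zeta=2\beta(j-\zeta)$. Therefore
$$
\zeta'=-\frac\epsilon a\big(\operatorname{sg}(s/a-1)+2\big)+O(1).
$$

Using $\beta^2=\beta_1\beta_2+\zeta^2/4$, decompose
$$
U=\Big(\gamma^2F+\frac{m^2}{2sF'}\Big)+\frac{m^2}8\zeta^2+\frac m2\dot\beta .
$$
The first term has second derivative $O(\gamma^2+n^2/r^4)=O(\gamma^2)$. The third term is $O(n/r^2)=O(\gamma)$. The second term has derivative
$$
-\kappa\big(\operatorname{sg}(s/a-1)+2\big)+O(n^2),\qquad\text{where }\kappa=\frac{m^2\epsilon^2}{4a}\asymp\frac{n^2}r=\gamma^2r^3 .
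$$
Let $0<\theta\le1$. Integrating, we find numbers $U_*$ and $\nu$ such that, for $|\sigma|\le\delta$,
$$
U(a+\sigma)=U_*+\nu\sigma-\kappa|\sigma|+O\big(\gamma^2\delta^2+n^2\delta+\kappa r^4+\gamma\big). \tag{5.6}
$$
The term $\kappa r^4$ accounts for the smoothing of the sign function. The implied constant does not depend on $\theta$.

We have $\kappa\delta\asymp\theta\gamma\Lambda$ and $\delta^2=\theta^2\Lambda/\gamma$. The error in (5.6), divided by $\kappa\delta$, is therefore
$$
O\Big(\theta+\frac r\theta+\frac1{\theta\Lambda}\Big).
$$
Likewise $\delta^{-2}/(\kappa\delta)=O(\theta^{-3}\Lambda^{-2})$. Fix $\theta$ small, and then require $r$ small and $\Lambda$ large. We may then assume that the error in (5.6) is at most $\kappa\delta/20$. We may assume the same of the last term of (5.5) when $|\mathcal I|=\delta/2$.

Apply (5.5) to the interval $\delta/2\le\pm\sigma\le\delta$, with the sign chosen so that $\nu\sigma\le0$. This gives
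$$
\lambda_0\le U_*-\tfrac12(|\nu|+\kappa)\delta+\tfrac1{10}\kappa\delta .
$$
For $|\sigma|\le\delta/4$, on the other hand, (5.6) gives
$$
U(a+\sigma)\ge U_*-\tfrac14(|\nu|+\kappa)\delta-\tfrac1{20}\kappa\delta .
$$
The difference is at least $\kappa\delta/10\ge c\gamma\Lambda$. ∎

### 5.4 Proof of Theorem 1.3

Let $\tau$ be the $\pi_a$-mass of the shell $\big||x|-a\big|\le\delta/8$. By (5.4) and Lemma 5.2, we may apply Lemma 2.2 with $t=\big(\delta/4-\big||x|-a\big|\big)_+$, $\alpha=2$ and $D=c\gamma\Lambda$. This gives
$$
\tau\le4\exp\big(-c\delta\sqrt{\gamma\Lambda}\big)\le4e^{-c\Lambda}.
$$
Let $w$ equal $-1$ on the inner side of the shell and $+1$ on the outer side, and let it be linear in $|x|$ across the shell. Lemma 5.1 gives $|\int w\,d\pi_a|\le\tau$. Hence $\operatorname{Var}_{\pi_a}(w)\ge1-\tau-\tau^2\ge1/2$. By (2.3), for large $\Lambda$,
$$
\operatorname{gap}(\mathcal H^R)\le C\delta^{-2}\tau\le\frac{C\gamma}\Lambda e^{-c\Lambda}\le\gamma e^{-cn^3/\gamma^2}.\qquad∎
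$$

## 6 A shorter schedule for quantum path-following

Let $f$ be a barrier on $M$ with parameter at most $\vartheta$, and let $\ell$ be linear. For $\eta>0$, let $x_\eta$ minimize $f+\eta\ell$. We use the standard bound $\ell(x_\eta)\le\inf_M\ell+\vartheta/\eta$ [Ren01]. Let $\psi_\eta$ be the ground state of
$$
\mathcal H(\eta)=-\tfrac12L+\gamma^2(f+\eta\ell).
$$
The metric does not depend on $\eta$, so all these states lie in one Hilbert space.

**Theorem 6.1.** *Let $\gamma\ge Cn^{3/2}$. For $0<\eta\le\eta'$,*
$$
\|\psi_{\eta'}-\psi_\eta\|_2\le8\sqrt{\gamma\vartheta}\,\log(\eta'/\eta).
$$
*Moreover, a sample $x$ from $\psi_\eta^2\mathrm{vol}_g$ satisfies $\ell(x)\le\inf_M\ell+(\vartheta+\sqrt\vartheta)/\eta$ with probability at least $1-4e^{-c\gamma}$.*

*Proof.* Fix $\eta$ and normalize $f+\eta\ell$. Let $R_0\le1/4$ be a universal radius allowed in Lemma 2.1. Outside $B_{R_0}$ the potential is at least $\gamma^2R_0^2/4$. Section 4.5 gives $\lambda_0\le\gamma^2R^2/256+C$, which we may assume is at most $\gamma^2R_0^2/8$.

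Let $t$ be the Riemannian distance to $B_{R_0}$. Apply Lemma 2.2 to $\min\{t,T\}$ and let $T\to\infty$. This gives
$$
\int e^{\gamma R_0t/2}\psi_\eta^2\,d\mathrm{vol}_g\le4. \tag{6.1}
$$
At $x_\eta$ we have $\eta\,d\ell=-df$, so $|d\ell|_g\le\sqrt\vartheta/\eta$ there. Thus $\ell\le\ell(x_\eta)+\sqrt\vartheta/\eta$ on $B_1$. Outside $B_1$ we have $t\ge c$, because $g\succeq I/4$ on $B_{1/2}$. Now (6.1) proves the second claim.

By (2.1), $|d\ell|_g$ grows by at most a factor $e^s$ along a curve of length $s$. Hence $|d\ell|_g\le2e^t\sqrt\vartheta/\eta$ everywhere. The function $\ell$ is bounded, and it is Lipschitz for $g$ because the local unit balls lie in the bounded set $M$. Combining (2.3), (6.1) and Theorem 1.2, we get
$$
\operatorname{Var}_{\psi_\eta^2\mathrm{vol}_g}(\ell)\le\frac1\gamma\int|d\ell|_g^2\,\psi_\eta^2\,d\mathrm{vol}_g\le\frac{16\vartheta}{\gamma\eta^2}.
$$

The perturbation $\gamma^2\ell$ is bounded and the ground state is simple, so $\psi_\eta$ is differentiable in $\eta$. Its derivative is orthogonal to $\psi_\eta$ and satisfies
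$$
(\mathcal H(\eta)-\lambda_0)\,\partial_\eta\psi_\eta=-\gamma^2\big(\ell-\langle\psi_\eta,\ell\psi_\eta\rangle\big)\psi_\eta .
$$
Using the gap once more, $\|\partial_\eta\psi_\eta\|_2\le2\gamma\sqrt{\operatorname{Var}(\ell)}\le8\sqrt{\gamma\vartheta}/\eta$. Integrating in $\eta$ proves the first claim. ∎

Take $\gamma=Cn^{3/2}$ and $\eta_k=\exp\big(k/(8\sqrt{\gamma\vartheta})\big)$. Consecutive ground states have overlap at least $1/2$, and every gap is at least $\gamma/2$. The schedule goes from $\eta=1$ to $\eta\ge\vartheta/\varepsilon$ in
$$
O\big(n^{3/4}\sqrt\vartheta\,\log(\vartheta/\varepsilon)\big)
$$
steps. It can replace the schedule in [GANW25, Section 5]. The assumptions made there on state preparation, energy estimates and Hamiltonian simulation are still needed.
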